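# Consensus over Weighted Directed Graphs: How Far the Zero-Frequency Margin Extends

Claude

*Autonomous unpublished manuscript*

**Abstract.** For acyclic digraphs and directed cycles, the amount by which one edge weight may decrease before consensus is lost is determined by a transfer function at zero frequency, and so by counting in-branchings. This paper studies the worst factor, over all positive weights, by which this formula overestimates the margin of an edge in a digraph with a globally reachable node. The edges for which the factor is finite are characterized by a path condition. If such an edge has a globally reachable tail, the factor equals, up to absolute constants, the length of a longest cycle in an explicit subgraph (or one, if there is no cycle). For the other such edges it is less than the number $n$ of nodes, but is NP-hard to approximate within $n^{1-\epsilon}$. The factor is finite on every edge only if the digraph is acyclic or its sole cycle consists of the globally reachable nodes, and the formula is then exact.

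## I. Introduction

In an undirected consensus network, the tolerable perturbation of one edge weight is the reciprocal of an effective resistance [1], or equivalently a ratio of spanning tree counts [2]. Mukherjee and Zelazo [3] considered digraphs, where they expressed the tolerance as the gain margin of a scalar transfer function $M(s)$. For acyclic digraphs and directed cycles they obtained it from $M(0)$ and interpreted it in terms of the graph. They proposed extending such interpretations to more general digraphs. The journal version [4] adds double integrator agents and again gives specific results for these two classes. Ahmadizadeh et al. [5] proved, for general digraphs, that the zero-frequency condition is necessary for consensus and that a condition involving all frequencies is sufficient. These results do not say on which graphs the zero-frequency condition can be trusted, or by how much it can err.

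This paper addresses both questions, edge by edge. Let $e=(u,v)$ have nominal weight $w_e>0$. Its *margin* $\delta^*$ is the least $\delta>0$ for which consensus fails when $w_e$ is replaced by $w_e-\delta$. Let $\tau$ be the sum, over all rooted in-branchings, of the product of their edge weights. The *zero-frequency margin* and its worst-case error are

$$\delta_0=\frac{\tau}{\partial\tau/\partial w_e}=\frac1{|M(0)|},\qquad \kappa(\mathcal G,e)=\sup\frac{\delta_0}{\delta^*}\in[1,\infty],$$

where the supremum is over all positive nominal weights. Thus $\kappa=1$ means that the formula is exact for all weights.

It is easily shown that $\kappa=1$ if $e$ lies on no cycle or is the only edge leaving $u$. For any other edge, let $B$ be the set of nodes that $u$ can reach without visiting $v$. Theorems 1–3 give the following classification.

| Tail $u$ | Condition | If it holds | If it fails |
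|---|---|---|---|
| globally reachable | every path from $v$ to $u$ contains $B$ | $\ell/200\le\kappa\le15\ell$ | $\kappa=\infty$ |
| not globally reachable | $B$ has no globally reachable node | $\kappa\le p$ | $\kappa=\infty$ |

Here $\ell$ is the length of a longest cycle inside $B$, and $p$ is the length of a longest path from $u$ to $v$. The first row determines $\kappa$ within an absolute constant, in polynomial time, for strongly connected digraphs. No such description of the second row exists unless P = NP. It also follows that the two classes of [3], together with their combination, are the only digraphs on which the error is bounded for every edge.

The upper bounds use energies of nonreversible Markov chains. Estimating these through cycle decompositions is standard [6], and Gaudillière and Landim [7, Lemma 2.6] compared capacities with their symmetrizations under a sector condition. The sector constant of a cycle of length $\ell$ has order $\ell^2$. The sharp order $\ell$ is obtained here from a monotonicity that the path condition forces.

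Section II reduces the problem to a scalar equation and collects the tools. Section III proves the classification, Section IV gives examples, and Section V concludes.

*Notation.* The digraph $\mathcal G=(V,\mathcal E)$ has $n$ nodes, no loops or parallel edges, and at least one *globally reachable* node, that is, a node reachable from all others. Paths and cycles are directed and simple, and lengths count edges. Edges with the same tail are *siblings*. The protocol is $\dot x_i=\sum_jw_{ij}(x_j-x_i)$. It achieves consensus exactly when zero is an algebraically simple eigenvalue of the Laplacian and all other eigenvalues have positive real parts. This holds for all positive weights. The standard basis vectors are $\mathbf e_i$, the imaginary unit is $\mathrm i$, and $\Omega=\{s\ne0:\operatorname{Re}s\ge0\}$.

## II. The Two Margins

### A. A Scalar Characteristic Equation

Let $a_{ij}$ and $L$ be the weights and the Laplacian of $\mathcal G-e$, so that $a_{uv}=0$. Giving $e$ the weight $-t$ produces the Laplacian

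$$L(t)=L-t\,\mathbf e_u(\mathbf e_u-\mathbf e_v)^T.$$

Write $\delta^*=w_e+t^*$ and $\delta_0=w_e+t_0$. Both $t^*$ and $t_0$ are nonnegative and independent of $w_e$. The number $t^*$ is finite, because $L(t)$ has negative trace for large $t$. Since $w_e$ may be arbitrarily small, a finite $K\ge1$ satisfies $\kappa\le K$ if and only if $t_0\le Kt^*$ for all weights.

Consider the continuous-time random walk with jump rates $a_{ij}$, and let $H_j$ be its hitting time of $j$. For $s\in\Omega$, define

$$x_i(s)=\mathbb E_i[e^{-sH_u};H_u<\infty],\qquad f=x_v,$$

$$\sigma(s)=s+\sum_ja_{uj}(1-x_j),\qquad \Phi(s)=\frac{\sigma(s)}{1-f(s)}.$$

Conditioning on the first jump gives

$$x_u=1,\qquad (sI+L)x=\sigma\,\mathbf e_u. \tag{1}$$

All $|x_i|\le1$, so row $v$ gives $|f|\le L_{vv}/|s+L_{vv}|<1$. Hence $\Phi$ is well defined. By (1), the transfer function of [3] is $M=-1/(w_e+\Phi)$. The next lemma is the Nyquist test of [3], [5] in this notation.

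**Lemma 1.** The number $t^*$ is the minimum of $t_0$ and the real values taken by $\Phi$ on $\Omega$. If $u$ is globally reachable, then

$$t_0=\frac{1+\sum_ja_{uj}T_j}{T_v},\qquad T_j=\mathbb E_jH_u. \tag{2}$$

Otherwise,

$$t_0=\frac{\sum_ja_{uj}\varepsilon_j}{\varepsilon_v},\qquad \varepsilon_j=\mathbb P_j(H_u=\infty), \tag{3}$$

where the numerator and denominator are not both zero.

*Proof.* Let $\Delta(s)$ be the principal minor of $sI+L$ omitting $u$. It is nonzero on $\Omega$, by strict diagonal dominance. A Schur complement gives

$$\det(sI+L(t))=\Delta(s)\big(\sigma(s)-t(1-f(s))\big).$$

So, for $s\in\Omega$, the number $-s$ is an eigenvalue of $L(t)$ exactly when $\Phi(s)=t$.

Write $\tau=\tau_0+w_e\tau_1$, where $\tau_0,\tau_1\ge0$ are not both zero. By the matrix-tree theorem, the determinant equals $(\tau_0-t\tau_1)s+O(s^2)$. Hence zero is a multiple eigenvalue exactly at $t=t_0=\tau_0/\tau_1$, and $t_0=\lim_{s\downarrow0}\Phi(s)$. This gives the first assertion, (2) and (3). In the last case, the second node $j$ of a path from $u$ to a globally reachable node has $\varepsilon_j>0$. ∎

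When $u$ is globally reachable, the inequality $|1-e^{-sH}|\le|s|H$ gives

$$|1-f(s)|\le|s|\,T_v\qquad(s\in\Omega). \tag{4}$$

The following lemma contains the two cases treated in [3].

**Lemma 2.** If $e$ lies on no cycle, or has no sibling, then $\kappa=1$.

*Proof.* In the first case $f=0$ and $\varepsilon_v=1$. Since $|x_j|\le1-\varepsilon_j$, it follows that $\operatorname{Re}\Phi\ge t_0$. In the second case $\Phi=s/(1-f)$. Either $t_0=0$ by (3), or $|\Phi|\ge1/T_v=t_0$ by (2) and (4). As $t^*\ge0$, Lemma 1 gives $t^*=t_0$. ∎

### B. Guarded Edges: Properties

Recall that $B$ consists of the nodes reachable from $u$ by paths avoiding $v$. Thus $u\in B$, and every edge leaving $B$ ends at $v$. An edge $e$ on a cycle is called *guarded* if one of the following holds:

- **(G1)** $u$ is globally reachable, and every path from $v$ to $u$ contains all of $B$.
- **(G2)** $B$ contains no globally reachable node.

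Under (G1), walks from $u$ or $v$ visit only globally reachable nodes. The other nodes do not affect $\Phi$ and are deleted, so that $\mathcal G$ is strongly connected.

**Lemma 3.** Under (G1), the nodes of $B$ can be labelled $1,\dots,k$, with $k=u$, so that:

1. Every edge entering $B$ ends at $1$. The edges $(i,j)$ inside $B$ with $i<j$ are exactly the edges $(i,i+1)$.
2. Every cycle inside $B$ has the form $i\to i+1\to\cdots\to j\to i$. For any other cycle meeting $B$, the edges with tail in $B$ form a path $1\to2\to\cdots\to j\to v$.
3. The function $\varphi_i=\mathbb P_i(H_u<H_v)$ is nondecreasing on $B$, and $T_v\ge T_1\ge\cdots\ge T_k=0$.

*Proof.* Label $B$ in the order of a path from $v$ to $u$. This path cannot leave $B$ after entering it, so it contains all edges $(i,i+1)$. An edge $(i,j)$ with $j>i+1$ would give a path from $v$ to $u$ missing $i+1$. Every node outside $B$ is reached from $v$ by a path avoiding $B$. An edge entering $B$ at $j>1$ would therefore give a path from $v$ to $u$ missing $1$. This proves 1).

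For 2), follow the cycle from its least node in $B$. It must take steps $(i,i+1)$ until it closes or leaves $B$, and it can enter $B$ only once. For 3), use the Markov property. A walk from $i<k$ to $u$ must visit $i+1$, and a walk from $v$ to $u$ must visit $1$. ∎

Under either (G1) or (G2), a walk started in $B$ hits $\{u,v\}$ almost surely. Put $N_u=1$, and $N_i=0$ outside $B$. For $i\in B\setminus\{u\}$, put

$$N_i=\sum_ja_{uj}\,\mathbb E_j[\text{time spent at }i\text{ before hitting }\{u,v\}].$$

Also put $c=\sum_ja_{uj}\mathbb P_j(H_v<H_u)$. Counting arrivals and departures shows that $N_ia_{ij}$ is a flow of value $c$ from $u$ to $v$:

$$N^TL=c\,(\mathbf e_u-\mathbf e_v)^T. \tag{5}$$

Under (G1), every node reaches $u$ in $\mathcal G-e$. So there is also a stationary measure $\pi\ge0$ with $\pi^TL=0$ and $\pi_u=1$.

For $\nu\ge0$, define the energy $D_\nu(g)=\sum_{i,j}\nu_ia_{ij}|g_i-g_j|^2$. Expanding the squares yields

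$$2\operatorname{Re}\sum_i\nu_i\bar g_i(Lg)_i=D_\nu(g)+\sum_j(\nu^TL)_j|g_j|^2. \tag{6}$$

**Lemma 4.** Under (G1), $t_0=c+b$, where $b=\sum_iN_i/T_v$. Under (G2), $t_0=c$. In both cases, if $s\in\Omega$ and $\Phi(s)=t$ is real, then

$$D_N(x)+c(1-|f|^2)\le2t\operatorname{Re}(1-f). \tag{7}$$

Under (G1), such an $s$ also satisfies

$$D_\pi(x)\le2t\operatorname{Re}(1-f). \tag{8}$$

*Proof.* Under (G1), $(LT)_i=1$ for $i\ne u$, and $(LT)_u=-\sum_ja_{uj}T_j$. Multiplying (5) by $T$ and using (2) gives $t_0=c+b$. Under (G2), $\varepsilon_j=\mathbb P_j(H_v<H_u)\varepsilon_v$ for $j\in B$, so (3) gives $t_0=c$.

By (1), $Lx=-sx+t(1-f)\mathbf e_u$. Substitute this in (6), with $\nu=N$ or $\nu=\pi$, and discard the nonpositive term containing $\operatorname{Re}s$. ∎

The lower bounds use weights that vanish and agents that respond instantly. Let $\mathcal C$ be the strong component of $u$. A *limit weighting* consists of numbers $a_{ij}\ge0$ on the edges of $\mathcal G-e$ and time constants $\rho_i\ge0$ on $\mathcal C$. It is required that $\rho_v>0$ and that every node of $\mathcal C$ reach $u$ along edges of positive weight. Set $x_u=1$ and $x=0$ outside $\mathcal C$, and solve

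$$s\rho_ix_i+\sum_ja_{ij}(x_i-x_j)=0\qquad(i\in\mathcal C\setminus\{u\}). \tag{9}$$

Define

$$\Psi(s)=\frac{s\rho_u+\sum_ja_{uj}(1-x_j)}{1-x_v}.$$

Let $r_0=\lim_{s\downarrow0}\Psi(s)$ under (G1), and $r_0=\sum_ja_{uj}\mathbb P_j(H_v<H_u)$ under (G2).

**Lemma 5.** Let $e$ be guarded. Suppose that, for some limit weighting, $\Psi$ is nonconstant and takes a value $r>0$ in the open right half plane. Then $\kappa\ge r_0/r$.

*Proof.* System (9) is nonsingular for $\operatorname{Re}s\ge0$. Indeed, in a homogeneous solution the maximum modulus propagates along edges of positive weight to $u$, where the value is zero. Hence $x$ and its derivative in $s$ depend continuously on $(a,\rho,s)$.

When all parameters are positive, the weights $a_{ij}/\rho_i$ have $\Phi=\Psi/\rho_u$ and $t_0=r_0/\rho_u$. By continuity, $|x_i|\le1$ for every limit weighting. Since $\rho_v>0$, it follows that $|x_v|<1$ for $\operatorname{Re}s>0$ and that $x_v'(0)<0$. So $\Psi$ is holomorphic in the open right half plane and depends continuously on the parameters, locally uniformly in $s$. The number $r_0$ is continuous too. Under (G1) it is a ratio of derivatives at zero, and under (G2) it is obtained from a nonsingular system of the same kind.

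By Hurwitz's theorem, $\Psi$ still takes the value $r$ in the open right half plane for all nearby positive parameters. For these, Lemma 1 gives $t^*\le r/\rho_u$. Passing to the limit in $t_0/t^*$ proves the claim. ∎

## III. Accuracy of the Zero-Frequency Margin

### A. Unguarded Edges

An unguarded edge leaves room for a rarely visited node that holds the walk for a long time. Such a node controls $\Phi$ at zero, but has little effect at larger $s$.

**Theorem 1.** If $e$ lies on a cycle and is not guarded, then $\kappa(\mathcal G,e)=\infty$.

*Proof.* There are a path $P$ from $v$ to $u$ and a node $z\in B$ off $P$. If $u$ is not globally reachable, take $z$ globally reachable; it then cannot reach $u$, and so is off $P$. Choose a path $Q$ from $u$ to $z$ avoiding $v$. Let $y$ be its last node on $P$, so that $y\ne v$.

Fix $\eta\in(0,1)$. Give weight $\eta$ to the first edge of $P$ and to the edge of $Q$ leaving $y$. Give weight $1$ to the other edges of $P\cup Q$, and weight $\zeta$ to all remaining edges of $\mathcal G-e$. If $u$ is globally reachable, multiply the weights of the edges leaving $z$ by a further factor $\xi\in(0,1]$.

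*Upper bound on $t^*$.* First let $\zeta=0$. Consider the union of $P$ and the part of $Q$ from $u$ to $y$. In this subgraph every node reaches $u$, and no edge enters $v$. So, from each node other than $v$, the mean time to hit $u$ is at most a constant $K$ independent of $\eta$.

When the edge of $Q$ leaving $y$ is restored, it is used before $H_u$ with probability at most $K\eta$. Thus $1-x_j(\eta)\le2K\eta$ at these nodes. It follows that $\sigma(\eta)\le(1+2K)\eta$ if $y\ne u$, while $\sigma(\eta)\le2\eta$ if $y=u$. Also $f(\eta)\le1/2$, so $\Phi(\eta)\le4(1+K)\eta$. By continuity and Lemma 1,

$$t^*\le5(1+K)\eta \tag{10}$$

for all small $\zeta>0$, uniformly in $\xi$.

*Lower bound on $t_0$.* Put $h_j=\mathbb P_j(H_z<H_u)$, which does not depend on $\xi$. At $\zeta=0$,

$$\sum_ja_{uj}h_j>0\qquad\text{and}\qquad\sum_ja_{uj}h_j\ge2^{-n}h_v. \tag{11}$$

The first inequality follows from the existence of $Q$. If $y=u$, the second holds because $h_v=0$. If $y\ne u$, then $h_v\le h_y$, and a walk from the second node of $Q$ follows $Q$ to $y$ with probability at least $2^{-n}$.

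At $\zeta=0$, a walk on $P\cup Q$ hits $\{u,z\}$ almost surely. The probability that it first uses an edge outside $P\cup Q$ therefore tends to zero with $\zeta$. So both sides of (11) are continuous at $\zeta=0$.

If $u$ is not globally reachable, the same observation gives $\varepsilon_j-h_j\to0$ on $P\cup Q$. Then (3) yields $t_0\ge2^{-n-1}$ for small $\zeta$.

If $u$ is globally reachable, fix a small $\zeta>0$. Separating the time spent at $z$ gives $T_j=\Theta h_j/\xi+O(1)$ as $\xi\to0$, where $\Theta>0$ does not depend on $j$. By (2), $t_0\to\sum_ja_{uj}h_j/h_v$. Again $t_0\ge2^{-n-1}$ for small $\xi$.

Since $\eta$ in (10) is arbitrary, $\kappa=\infty$. ∎

**Corollary 1.** The following statements are equivalent:

1. $\kappa(\mathcal G,e)=1$ for every edge.
2. $\kappa(\mathcal G,e)<\infty$ for every edge.
3. $\mathcal G$ is acyclic, or has exactly one cycle, whose nodes are the globally reachable nodes.

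Moreover, a strongly connected digraph has at most $n$ edges with finite $\kappa$.

*Proof.* Under 3), an edge on a cycle has no sibling, so Lemma 2 gives 1). Clearly 1) implies 2).

Suppose that a strong component has at least two nodes and is not globally reachable. Some node $u$ in it has an edge leaving the component, as well as an edge $(u,v)$ inside it. The latter edge is unguarded.

Suppose next that a globally reachable node $u$ has distinct out-neighbours $v$ and $v'$, with $\operatorname{dist}(v,u)\le\operatorname{dist}(v',u)$. A shortest path from $v$ to $u$ misses $v'\in B$, so $(u,v)$ is unguarded.

By Theorem 1, these two observations show that 2) implies 3). The second also shows that each node of a strongly connected digraph has at most one outgoing edge with finite $\kappa$. ∎

### B. Guarded Edges with a Globally Reachable Tail

Throughout this subsection, $e$ satisfies (G1) and has a sibling. Then $B$ contains a cycle, and $\ell\ge2$ is the greatest length of a cycle inside $B$. For a cycle $Z$, write $D_Z(g)=\sum_{(i,j)\in Z}|g_i-g_j|^2$.

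**Lemma 6.** Let $Z$ be a cycle inside $B$. If $\psi$ and $g$ are real and $g$ is monotone on $B$, then

$$\sum_{(i,j)\in Z}\psi_i(g_i-g_j)\le\tfrac12\sqrt{\ell\,D_Z(\psi)D_Z(g)}.$$

*Proof.* By Lemma 3, $Z$ runs through an interval $i,\dots,j$. Adding a constant to $\psi$ does not change the sum, which therefore equals

$$\sum_{r=i}^{j-1}(\psi_r-\psi_j)(g_r-g_{r+1})\le|g_j-g_i|\max_{i\le r<j}|\psi_r-\psi_j|.$$

Since $(j,i)$ is an edge of $Z$, $|g_j-g_i|^2\le D_Z(g)$. The Cauchy–Schwarz inequality on the two arcs between $r$ and $j$ gives $D_Z(\psi)\ge4|\psi_r-\psi_j|^2/\ell$. ∎

**Lemma 7.** If $s\in\Omega$ and $\Phi(s)=t$ is real, then $c\le(2+\ell/2)t$.

*Proof.* By Lemma 1, $t\ge0$, so assume $c>0$. The vector $L\varphi$ vanishes off $\{u,v\}$, and $(L\varphi)_u=c$. Hence (6) gives $D_\pi(\varphi)=2c$.

Let $\psi_i$ be the number $\operatorname{Re}\frac{x_i-f}{1-f}$, truncated to $[0,1]$. Then $\psi_u=1$, $\psi_v=0$ and $|1-f|^2D_\pi(\psi)\le D_\pi(x)$. Decompose the circulation $\pi_ia_{ij}$ into cycles $Z$ with coefficients $\lambda_Z\ge0$. Then

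$$c=\sum_{i\in B}\pi_i\psi_i(L\varphi)_i=\sum_Z\lambda_Z\sum_{(i,j)\in Z,\ i\in B}\psi_i(\varphi_i-\varphi_j).$$

Lemma 6 applies to the cycles inside $B$. On any other cycle meeting $B$, the edges $(i,i+1)$ contribute nonpositive terms. The one remaining edge $(j,v)$ contributes

$$(\psi_j-\psi_v)(\varphi_j-\varphi_v)\le\sqrt{D_Z(\psi)D_Z(\varphi)}.$$

Summing and applying Cauchy–Schwarz gives $c^2\le\max(1,\ell/4)\,D_\pi(\psi)\cdot2c$. So $c\le(1+\ell/2)D_\pi(\psi)$, and (8) yields

$$c|1-f|^2\le(1+\ell/2)\,2t\operatorname{Re}(1-f).$$

By (7), $c(1-|f|^2)\le2t\operatorname{Re}(1-f)$. Add these two inequalities and use

$$|1-f|^2+(1-|f|^2)=2\operatorname{Re}(1-f)>0. \tag{12}$$

The claim follows. ∎

**Lemma 8.** If $s\in\Omega$ and $\Phi(s)=t$ is real, then $t_0\le15\ell t$.

*Proof.* By (1) and (5), $sN^Tx=(t-c)(1-f)$. Thus (4) gives $|N^Tx|\le(t+c)T_v$. Now put $\psi_i=\operatorname{Re}(1-x_i)\in[0,2]$. Since $\psi_u=0$ and $LT=1$ off $u$,

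$$(b-t-c)T_v\le\sum_iN_i\psi_i=\sum_{i,j}N_ia_{ij}\psi_i(T_i-T_j). \tag{13}$$

Decompose the flow $N_ia_{ij}$ into paths from $u$ to $v$, of total value $c$, and cycles inside $B$. By Lemma 3, only the edges $(i,i+1)$ can give positive terms in (13), and a path uses each of them at most once. So the paths contribute at most $2cT_1\le2cT_v$.

By Lemma 6 and Cauchy–Schwarz, the cycles contribute at most $\frac12\sqrt{\ell D_N(\psi)D_N(T)}$. Inequality (7) gives $D_N(\psi)\le D_N(x)\le4t$. Identities (5) and (6) give

$$D_N(T)=2\sum_iN_iT_i+cT_v^2\le(2b+c)T_v^2.$$

Consequently,

$$b\le t+3c+\sqrt{\ell t(2b+c)}\le t+3c+\ell t+\tfrac14(2b+c).$$

Rearranging and using Lemma 7,

$$t_0=b+c\le(2+2\ell)t+\tfrac{15}2c\le\left(17+\tfrac{23}4\ell\right)t\le15\ell t.\qquad∎$$

For the matching lower bound, a long cycle inside $B$ is made to resonate. The time constant of $v$ is then tuned so that the resonance has the destabilizing phase.

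**Lemma 9.** For every integer $q\ge100$, there are $\beta\in(0,q/(2\pi)]$ and $s$ with $\operatorname{Re}s>0$ such that

$$X=\frac{\beta s}{(1+\beta s)\big((1+s)^q-1\big)}$$

is real and at least $0.94\,q/50$.

*Proof.* Put $\eta=25/q\le1/4$ and $\omega=1+(1+\mathrm i)\eta$. Define $s$ by

$$1+s=|\omega|^{1/q}e^{\mathrm i\theta},\qquad\theta=\frac{2\pi+\arg\omega}{q}\in\left(\frac{2\pi}q,\frac{6.54}q\right).$$

Here $\log|\omega|\ge\log(1+\eta)\ge7\eta/8$ and $-\log\cos\theta\le0.502\,\theta^2$. Therefore

$$\log\operatorname{Re}(1+s)\ge\frac{21.875-21.48}{q^2}>0.$$

So $\operatorname{Re}s>0$ and $\operatorname{Im}s\ge\tan\theta\ge2\pi/q$. Also $\operatorname{Re}s\le|\omega|^{1/q}-1\le\sqrt2\eta/q$.

Write $1/s=\xi-\mathrm i\zeta$. These estimates give $0<\xi/\zeta<0.06$ and $0<\zeta\le q/(2\pi)$. Choose $\beta=\zeta-\xi$. Then $1+1/(\beta s)=(1-\mathrm i)\zeta/\beta$, while $(1+s)^q-1=(1+\mathrm i)\eta$. Hence $X=(1-\xi/\zeta)/(2\eta)$. ∎

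**Theorem 2.** If $e$ satisfies (G1) and has a sibling, and $\ell$ is the length of a longest cycle inside $B$, then

$$\ell/200\le\kappa(\mathcal G,e)\le15\ell.$$

*Proof.* Lemmas 1 and 8 give the upper bound. Since $\kappa\ge1$, assume $\ell\ge200$ for the lower bound.

*Choice of a subgraph.* The construction needs an interval $S=\{\alpha,\dots,\alpha+q-1\}$ in $B\setminus\{u\}$, with $q\ge\ell/2$, and a path $R$ in $B$ starting at $u$. The last node of $R$ must be at most $\alpha$, and its other nodes must lie in $U=\{\alpha+q,\dots,k\}$.

Let a longest cycle run through $i,\dots,j$. Follow a path in $B$ from $u$ to $j$, stopping at its first node $r\le j$. If $j<k$ and $j-r+1\ge\ell/2$, take this path as $R$, with $S=\{r,\dots,j\}$. Otherwise $r-i\ge\ell/2$. In that case extend the path by $r\to r+1\to\cdots\to j\to i$, and take $S=\{i,\dots,r-1\}$.

*The limit weighting.* Fix a path $P$ from $v$ to $u$. Give weight $1$ to its edges and to all edges with tail off $P$. Give a small weight $\eta>0$ to the edges of $R$ not in $P$, and weight zero to the rest. Put $\rho=1$ on $S$, $\rho_v=\beta$ as in Lemma 9, and $\rho=0$ elsewhere.

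For $i\in U$, let $\gamma_i$ be the probability that the walk from $i$ leaves $U$ before hitting $u$. Choose $\eta$ so small that $\gamma=\gamma_{\alpha+q}\le0.01$. In (9), every node of $P$ strictly between $v$ and $\alpha$ has the value $x_\alpha$. Thus

$$x_v=\frac{x_\alpha}{1+\beta s},\qquad x_\alpha=\frac{x_{\alpha+q}}{(1+s)^q},\qquad 1-x_i=\gamma_i(1-x_\alpha)\quad(i\in U).$$

The numerator of $\Psi$ is $C(1-x_\alpha)$ for a constant $C$, which is positive because of the path $R$. Eliminating $x$ gives

$$\frac C{\Psi(s)}=1+(1-\gamma)\frac{\beta s}{(1+\beta s)\big((1+s)^q-1\big)},\qquad\frac C{r_0}=1+(1-\gamma)\frac\beta q.$$

Lemmas 5 and 9 now yield

$$\kappa\ge\frac{0.99\cdot0.94\,q/50}{1+1/(2\pi)}\ge\frac q{100}\ge\frac\ell{200}.\qquad∎$$

### C. The Remaining Guarded Edges

Conditions (G1) and (G2) can be checked by reachability tests. Under (G1), Lemma 3 shows that $\ell$ is the largest value of $j-i+1$ over the edges $(j,i)$ inside $B$. So Theorem 2 estimates $\kappa$ in polynomial time.

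The situation under (G2) is different. Given a digraph and distinct nodes $y_1,y_2,y_3,y_4$, it is NP-complete to decide whether there are node-disjoint paths from $y_1$ to $y_2$ and from $y_3$ to $y_4$ [8]. The use of this problem to conceal a long path is familiar from work on longest directed paths [9].

**Theorem 3.** If $e$ is guarded under (G2), then $\kappa(\mathcal G,e)\le p\le n-1$, where $p$ is the length of a longest path from $u$ to $v$. There are such edges with $p$ arbitrarily large and $\kappa\ge2(p-5)/\pi^2$. For every fixed $\epsilon\in(0,1)$, it is NP-hard on this class to compute a number between $\kappa$ and $n^{1-\epsilon}\kappa$.

*Proof.* Here $t_0=c$. If $t^*<c$, then $\Phi(s)=t^*$ for some $s\in\Omega$, and (7) and (12) give $D_N(x)\le t^*|1-f|^2$. The flow $N_ia_{ij}$ contains paths from $u$ to $v$ of total value $c$. Cauchy–Schwarz along each path gives $D_N(x)\ge c|1-f|^2/p$. Hence $t_0\le pt^*$.

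Now take an instance $\mathcal H$ of the disjoint paths problem with $k$ nodes, and an integer $q\ge3$. Form $\mathcal G$ by adding:

- nodes $u,v,z$ and edges $e=(u,v)$, $(u,y_1)$, $(y_4,v)$, $(v,z)$;
- an edge from every node of $\mathcal H$ to $u$;
- a path from $y_2$ to $y_3$ with $q$ new interior nodes;
- a path from $v$ to $u$ with $q-1$ new interior nodes.

Then $n=k+2q+2$. The only globally reachable node is $z$, and $e$ is guarded under (G2).

A path from $u$ to $v$ through the first new path contains a solution of the instance. So, if there is no solution, $\kappa\le p\le k+1$.

If there is a solution, it extends to a cycle through $u$, $v$ and both new paths. Give weight $1$ to the edges of this cycle and to the edges $(y,u)$ with $y$ off the cycle. Give weight zero to all others. Put $\rho=1$ at $v$ and at the new interior nodes, and $\rho=0$ elsewhere. Then $r_0=1$ and

$$\Psi(s)=\frac{1-(1+s)^{-2q}}{1-(1+s)^{-q}}=1+(1+s)^{-q}.$$

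At $1+s=\lambda e^{\mathrm i\pi/q}$ with $\lambda>1/\cos(\pi/q)$, one has $\operatorname{Re}s>0$ and $\Psi=1-\lambda^{-q}$. Lemma 5 gives

$$\kappa\ge\frac1{1-\cos^q(\pi/q)}\ge\frac{2q}{\pi^2}.$$

When $\mathcal H$ consists of the two edges $(y_1,y_2)$ and $(y_3,y_4)$, one has $p=q+5$. This proves the second assertion.

For the third, take $q=k^{\lceil2/\epsilon\rceil}$ and pad $\mathcal H$ with isolated nodes until $k$ is large. Then $2q/\pi^2>(k+1)n^{1-\epsilon}$, so the stated approximation decides the instance. ∎

## IV. Examples

**Three nodes.** Take the bidirected path on $z,u,v$, with $w_{zu}=\eta$ and all other weights equal to $1$. For $e=(u,v)$,

$$\det(sI+L(t))=s\big(s^2+(2+\eta-t)s+1+\eta-\eta t\big).$$

At $\eta=0.01$, the zero-frequency margin is $\delta_0=102$. Consensus is lost through oscillation already at $\delta^*=3.01$.

**Unit weights.** A large error does not require unequal weights. Take the two-cycle on $u,v$, the cycle $u\to1\to\cdots\to r\to u$, and the edges $(i,1)$ for $2\le i\le r$. Give every edge weight $1$. The mean time $m_i$ to go from $1$ to the successor of $i$ on the long cycle satisfies $m_1=1$ and $m_i=2m_{i-1}+1$. So $T_1=2^r-1$, while $T_v=1$ and $\Phi(1)\le4$. By Lemma 1,

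$$\delta_0=2^{n-2}+1,\qquad\delta^*\le5.$$

**One chord.** Add a chord $(n,j)$, with $2\le j\le n-1$, to the cycle $1\to2\to\cdots\to n\to1$. The chord has $\kappa=\infty$. Its sibling $(n,1)$ is guarded, with $B=\{j,\dots,n\}$, and has $\kappa$ of order $n-j+1$. Every other edge has $\kappa=1$.

## V. Conclusions

This paper identified the edges on which the zero-frequency formula for the consensus margin is accurate within a factor independent of the weights. For strongly connected digraphs, the best factor was determined up to absolute constants. For general digraphs it is infinite or less than $n$, and the finite value is NP-hard to approximate. As a statement about all edges and all weights, the formula of [3] extends to an acyclic digraph feeding a directed cycle, and no further. The constants in Theorem 2 have not been optimized. It remains open exactly which guarded edges with siblings have $\kappa=1$.

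## References

[1] D. Zelazo and M. Bürger, "On the robustness of uncertain consensus networks," arXiv:1408.4471.

[2] J. C. Bronski and L. DeVille, "Spectral theory for networks with attractive and repulsive interactions," arXiv:1303.0718.

[3] D. Mukherjee and D. Zelazo, "Consensus over weighted directed graphs: A robustness perspective," arXiv:1609.00283.

[4] D. Mukherjee and D. Zelazo, "Robustness of consensus over weighted digraphs," *IEEE Trans. Network Science and Engineering*, vol. 6, pp. 657–670, 2019.

[5] S. Ahmadizadeh, I. Shames, S. Martin and D. Nešić, "On eigenvalues of Laplacian matrix for a class of directed signed graphs," *Linear Algebra Appl.*, vol. 523, pp. 281–306, 2017, and its corrigendum; arXiv:1705.04406.

[6] T. Komorowski, C. Landim and S. Olla, *Fluctuations in Markov Processes*. Springer, 2012.

[7] A. Gaudillière and C. Landim, "A Dirichlet principle for non reversible Markov chains and some recurrence theorems," arXiv:1111.2445.

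[8] S. Fortune, J. Hopcroft and J. Wyllie, "The directed subgraph homeomorphism problem," *Theoretical Computer Science*, vol. 10, pp. 111–121, 1980.

[9] A. Björklund, T. Husfeldt and S. Khanna, "Approximating longest directed paths and cycles," in *Proc. ICALP*, 2004.
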